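\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\hilbert}{\mathcal{H}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Random Overlap Structures:\\ Connectivity of the Support and Slow Relaxation in Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether stochastic stability under a single cavity field forces the states of a Random Overlap Structure (ROSt) to be separated. Topologically it does not: we construct a non-trivial stochastically stable ROSt in which any two states are joined, within the support, by a $1/2$-H\"older curve. The exponent $1/2$ is optimal. The support of a stochastically stable ROSt is almost surely either one vector or a union of infinitely many classes, no two of which are joined by a rectifiable curve or by a H\"older curve of larger exponent. The same holds for the limiting Gibbs measures of every Gaussian spin glass at every $\beta>0$. As an application, consider a model with local covariance, such as the Edwards-Anderson model. If the thermal variance of the overlap does not vanish, the equilibrium autocorrelation of Glauber dynamics keeps a plateau beyond the diffusive scale of $N$ sweeps.
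\end{abstract}

\section{Introduction}

This paper studies how the states of a Gaussian spin glass can be joined to one another. Let $H_N$ be a centered Gaussian field on $\{-1,+1\}^N$ with
$$E\,H_N(\sigma)H_N(\sigma')=N r(\sigma,\sigma'),\qquad r(\sigma,\sigma)=1,$$
and let $\G_{\beta,N}$ be the probability measure proportional to $e^{\beta H_N}$. Two examples are the Sherrington-Kirkpatrick (SK) model, and the Edwards-Anderson (EA) model on a box of $\mathbb Z^d$ with edge set $\mathcal E_N$. Their overlaps are, respectively,
$$r(\sigma,\sigma')=\Big(\frac1N\sum_i\sigma_i\sigma_i'\Big)^2,\qquad r(\sigma,\sigma')=\frac1{|\mathcal E_N|}\sum_{\{i,j\}\in\mathcal E_N}\sigma_i\sigma_j\sigma_i'\sigma_j'.$$
Writing $r(\sigma,\sigma')=v(\sigma)\cdot v(\sigma')$ turns $\G_{\beta,N}$ into a random measure on the unit ball of a Hilbert space. Following \cite{ASS}, Arguin and Chatterjee \cite{AC} took limits of these measures as Random Overlap Structures. We call the vectors in the support of such a limit its \emph{states}. The \emph{cavity mapping} reweights the states by an independent linear Gaussian field. It is shown in \cite{AC} that this mapping is continuous, and that it preserves the limits wherever the free energy is differentiable. This invariance, which goes back to \cite{AiCo}, is called stochastic stability.

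Under stronger hypotheses the support is ultrametric. Arguin and Aizenman \cite{AA} proved this for finitely many overlap values and infinitely many cavity fields. Panchenko \cite{P} proved it under the extended Ghirlanda-Guerra identities; see \cite{AL} for mixed even $p$-spin models without perturbation. A general Gaussian spin glass, however, comes with only one cavity field. For this case \cite{AC} shows that the support is one vector or is infinite-dimensional, and gives an example that is not ultrametric.

The support in that example is totally disconnected, as is every ultrametric space. This suggests a question that we have not found in the literature. \emph{Does the separation of the states survive when ultrametricity fails, or can the states form a connected continuum?}

The answer has a sharp threshold. The states can form a path-connected set, with curves of H\"older exponent $1/2$ (Theorem \ref{thm:example}). Unless there is only one state, they can never be connected by curves of a larger exponent, or by rectifiable curves (Theorem \ref{thm:classes}). In particular, a non-trivial support is never convex, and is never a finite union of connected smooth manifolds of any dimension. We also bound the separation from below (Theorem \ref{thm:main}). This gives a lower bound on relaxation for all Gaussian spin glasses with local covariance (Theorem \ref{thm:dyn}).

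The idea is to compare two states through the information they carry about the cavity field. The resulting distance obeys a triangle inequality, which is a pointwise form of the one for the Shannon-Rokhlin distance \cite{Ro}. By Pr\'ekopa's theorem \cite{Pr}, it is also at most the \emph{square} of the Hilbert distance. Hence it vanishes along smooth curves, whereas Gaussian integration by parts shows that it is positive on average.

Sections \ref{sec:rost} and \ref{sec:sg} contain the precise statements. The information distance is studied in Section \ref{sec:cavity} and applied to the support in Section \ref{sec:support}. Section \ref{sec:dyn} treats the dynamics, and Section \ref{sec:ex} gives the examples.

\subsection{Random Overlap Structures and the Chain Distance}\label{sec:rost}

Let $\B$ be the unit ball of an infinite-dimensional separable Hilbert space $\hilbert$. We fix an orthonormal basis and write $\Pi_d$ for the projection on the first $d$ coordinates.

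A ROSt is a random positive semi-definite $\mathbb N\times\mathbb N$ matrix, with unit diagonal, whose law $\prob$ is invariant under simultaneous finite permutations of rows and columns. By the Dovbysh-Sudakov theorem, its off-diagonal entries can be realized as $v^i\cdot v^j$. Here the \emph{replicas} $v^1,v^2,\dots$ are iid samples from a random probability measure $\mu$ on $\B$, the \emph{sampling measure}, whose law is unique up to isometry \cite[Theorem 1.2, Proposition 1.3]{AC}. The laws of ROSt's form a compact space under weak convergence.

The cavity field $l$ is the centered Gaussian process on $\hilbert$ with covariance $v\cdot v'$. We write $P_l$ for its law and $E_l$ for the expectation. For $T>0$, the cavity mapping is
\begin{equation}\label{eq:map}
\Phi_T\nu(dv)=\rho(v)\,\nu(dv),\qquad \rho(v)=\frac1Z e^{\sqrt T\,l(v)-T\|v\|^2/2},
\end{equation}
where $l$ is independent of $\nu$ and $Z$ is the normalization. (This is $\Phi_{\sqrt T,l}$ in \cite{AC}.) The measures $\nu$ and $\Phi_T\nu$ are equivalent, so they have the same support. On laws of ROSt's, $\Phi_T$ is continuous and $\Phi_T\Phi_{T'}=\Phi_{T+T'}$ \cite[Theorem 1.4, Lemma 2.4]{AC}. A ROSt is \emph{stochastically stable} if its law is fixed by every $\Phi_T$. Our proofs need less.

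\begin{df}
A ROSt is ancient if, for arbitrarily large $T$, its law is the image under $\Phi_T$ of the law of some ROSt.
\end{df}

Invariance under one mapping $\Phi_T$ already makes a ROSt ancient.

\begin{df}
Let $S$ be the support of $\mu$ in the norm topology. The chain distance between $v,v'\in S$ is
$$D_\mu(v,v')=\inf\Big\{\sum_{j=1}^n\|u_j-u_{j-1}\|^2:\ n\ge1,\ u_0,\dots,u_n\in S,\ u_0=v,\ u_n=v'\Big\}.$$
The classes of $\mu$ are the equivalence classes of the relation $D_\mu=0$.
\end{df}

Thus $D_\mu$ is the largest pseudo-metric on $S$ below $\|v-v'\|^2$, and it is continuous. If $S$ is ultrametric, then $D_\mu(v,v')=\|v-v'\|^2$. A curve in $S$ stays in one class if it is rectifiable or $\alpha$-H\"older with $\alpha>1/2$, since its squared increments have vanishing sum along fine partitions.

Let $\C_\mu$ be the Borel $\sigma$-algebra of the separable pseudo-metric space $(S,D_\mu)$. Then $\bar v=\mu(v\,|\,\C_\mu)$ is the barycenter of the class of $v$. For a scalar or vector function $F$, write $\Var_\mu(F)=\mu(\|F-\mu(F)\|^2)$, and set
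$$V=\E\Var_\mu(v)=\tfrac12\,\E\,\mu^{\otimes2}(\|v^1-v^2\|^2).$$
For an ultrametric support on a sphere, $V$ is the gap between the self-overlap and the mean overlap.

\begin{thm}\label{thm:main}
Every ancient ROSt satisfies
$$\E\,\mu^{\otimes 2}\big(D_\mu(v^1,v^2)\big)\ge \tfrac12V^3\qquad\text{and}\qquad \E\Var_\mu(\bar v)\ge V^2.$$
\end{thm}

The second inequality says that a definite part of the variance lies between the classes. The exponent $3$ in the first cannot be lowered; see Section \ref{sec:cubic}. Call $f$ a \emph{cylinder function} if it is a $C^2$ function of finitely many coordinates.

\begin{thm}\label{thm:classes}
Let $\mu$ be the sampling measure of an ancient ROSt. Almost surely, either $\mu$ is supported on a single vector, or both of the following hold.
\begin{enumerate}
\item There are infinitely many classes.
\item There is no finite $C$ such that $\Var_\mu(f)\le C\mu(\|\nabla f\|^2)$ for all cylinder functions $f$.
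\end{enumerate}
\end{thm}

The obstruction disappears exactly at the exponent $1/2$.

\begin{thm}\label{thm:example}
There is a stochastically stable ROSt whose support is almost surely infinite and has the following property. Any two of its points are joined by a curve $\pi$ in the support with $\|\pi(s)-\pi(s')\|^2\le2|s-s'|$ for all $s,s'$.
\end{thm}

\subsection{Application to Spin Glasses}\label{sec:sg}

The theorems on ancient ROSt's apply to spin glasses with no assumption on the free energy.

\begin{prop}\label{prop:ancient}
For every Gaussian spin glass and every $\beta>0$, all limit points of the ROSt's of $(\G_{\beta,N})_N$ are ancient.
\end{prop}

\begin{proof}
Fix $T$ and put $\beta_N^2=\beta^2-T/N$ for $N$ large. Since $\|v(\sigma)\|=1$, the measure $\G_{\beta,N}$ has the law of $\Phi_T\G_{\beta_N,N}$. Pass to a further subsequence along which the ROSt's of $\G_{\beta_N,N}$ converge, and use the continuity of $\Phi_T$.
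\end{proof}

Let $\sigma^{(i)}$ be $\sigma$ with the $i$-th spin flipped, and put $\partial_iv(\sigma)=v(\sigma^{(i)})-v(\sigma)$. We say that the covariance is \emph{local} if, for some constant $C_0$,
\begin{equation}\label{eq:local}
\sum_{i=1}^N\big(w\cdot\partial_iv(\sigma)\big)^2\le\frac{C_0}N\|w\|^2\qquad\text{for all }N,\ \sigma\text{ and }w\in\hilbert.
\end{equation}
Equivalently, the Gram matrix of the vectors $\partial_iv(\sigma)$ has norm at most $C_0/N$. For the SK model, its diagonal entries are at most $8/N$ and the others equal $8/N^2$. For the EA model, its diagonal entries are at most $8d/|\mathcal E_N|$, and the others equal $4/|\mathcal E_N|$ for neighbors and $0$ otherwise. Both models are therefore local.

A \emph{Glauber dynamics} is a continuous-time chain $(\sigma_t)$, reversible for $\G_{\beta,N}$, in which each spin flips at a rate at most $1$. One unit of time is thus one sweep. Start the chain in equilibrium, and let $q_N(t)$ be the mean of $r(\sigma_0,\sigma_t)$ over the dynamics and the disorder. Let $t_{\rm rel}$ be the inverse of the spectral gap, and set
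$$\bar q_N=E\,\G_{\beta,N}^{\otimes2}(r),\qquad \Delta_N=E\Big[\G_{\beta,N}^{\otimes2}(r^2)-\big(\G_{\beta,N}^{\otimes2}(r)\big)^2\Big].$$

\begin{thm}\label{thm:dyn}
Consider a Gaussian spin glass with local covariance, any $\beta>0$ and any Glauber dynamics. For every $\tau>0$,
$$\liminf_{N\to\infty}\Big(q_N(\tau N)-\bar q_N-\tfrac14\Delta_N^2\Big)\ge0.$$
In particular, if $t_{\rm rel}/N$ is tight, then $\Delta_N\to0$.
\end{thm}

The point is that the height of the plateau does not depend on $\tau$. Linear test functions and \eqref{eq:local} give relaxation times of order at least $N$, which is the time needed to diffuse along a smooth family of states. The theorem rules out relaxation on that scale whenever the overlap has non-vanishing thermal variance.

We obtain no rate beyond $N$. For particular mean-field models, exponential lower bounds are known in suitable ranges of temperature \cite{BJ,KW}, by arguments that use the structure of the model. We know of no earlier bound beyond order $N$ that holds for all local covariances. We make no claim on whether $\Delta_N\to0$ in the EA model.

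\section{The Cavity Mapping}\label{sec:cavity}

\subsection{The Field Given the Replicas}

In this section $\nu$ is a fixed probability measure on $\B$ and $T>0$. We set $\mu=\Phi_T\nu$ and $m=\mu(v)$. The expectation $\E$ is over $l$ and over replicas sampled from $\mu$. By Jensen's inequality, all positive and negative moments of $Z$ are bounded uniformly in $\nu$.

For $\vec v=(v^1,\dots,v^n)$, define
$$K(\vec v)=E_l\prod_{j=1}^n\rho(v^j),\qquad dP^{\vec v}=\frac{\prod_{j}\rho(v^j)}{K(\vec v)}\,dP_l .$$
The first $n$ replicas have law $K\,d\nu^{\otimes n}$, and $P^{\vec v}$ is the conditional law of $l$ given these replicas. We write $E^{\vec v}$ for its expectation. Since $\nu(\rho)=1$,
\begin{equation}\label{eq:marg}
\int K(\vec v,u)\,\nu(du)=K(\vec v),\qquad\int K(u)\,\nu(du)=1.
\end{equation}
Finally, set
$$\Theta(\vec v)=\sum_{j=1}^nv^j-nE^{\vec v}[m].$$

\begin{lem}\label{lem:subg}
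For all $w\in\hilbert$,
$$E^{\vec v}\,l(w)=\sqrt T\,\Theta(\vec v)\cdot w,\qquad\log E^{\vec v}e^{l(w)}\le\sqrt T\,\Theta(\vec v)\cdot w+\tfrac12\|w\|^2.$$
\end{lem}

\begin{proof}
For $b\in\hilbert$, let $Z_b$ be $Z$ with $l(v)$ replaced by $l(v)+b\cdot v$, and put $\psi(b)=\log E_lZ_b^{-n}$. We claim that $\psi$ is concave. If $\nu$ is supported in finite dimension, then $\log Z_b$ is a convex function of $l+b$. The product of $Z_b^{-n}$ with the Gaussian density is then log-concave in $(l,b)$. Its integral in $l$ is log-concave in $b$ by Pr\'ekopa's theorem. In general, replace $\nu$ by its image under $\Pi_d$ and let $d\to\infty$. The variables $Z_b$ converge in $L^1$ and have bounded negative moments, so $\psi(b)$ converges. The claim follows.

With $a=\sqrt T\sum_jv^j$, the density of $P^{\vec v}$ is proportional to $e^{l(a)}Z^{-n}$. The Cameron-Martin formula gives $E_l[e^{l(b)}Z^{-n}]=e^{\|b\|^2/2+\psi(b)}$, whence
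$$\log E^{\vec v}e^{l(w)}=a\cdot w+\tfrac12\|w\|^2+\psi(a+w)-\psi(a).$$
By the same formula, the derivative of $\psi$ at $a$ in the direction $w$ is $-n\sqrt T\,E^{\vec v}[m]\cdot w$. Differentiation yields the identity, and concavity yields the inequality.
\end{proof}

\begin{lem}\label{lem:ibp}
Let $A=\E\|\Theta(v^1)\|^2$. Then $\|\Theta(v^1)\|\le2$,
$$A=\E\big[\Theta(v^1)\cdot(v^1-m)\big],\qquad\text{and}\qquad\E\Var_\mu(v)=\E\big[\Theta(v^1)\cdot v^1\big]=\frac{\E\,l(v^1)}{\sqrt T}.$$
\end{lem}

\begin{proof}
The vector $\Theta(v^1)$ is the conditional expectation of $v^1-m$ given $v^1$. This gives the bound, the first identity, and $\E[\Theta(v^1)\cdot v^1]=\E[(v^1-m)\cdot v^1]=\E\Var_\mu(v)$. The last identity is Lemma \ref{lem:subg} with $w=v^1$.
\end{proof}

\subsection{The Information Distance}

Define the symmetric function
$$\delta(v,v')=\frac1T\log\frac{K(v,v)K(v',v')}{K(v,v')^2}.$$
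We need three properties of $\delta$. The first is the quadratic upper bound.

\begin{lem}\label{lem:upper}
For all $v,v'\in\B$, we have $0\le\delta(v,v')\le\|v-v'\|^2$.
\end{lem}

\begin{proof}
The lower bound is the Cauchy-Schwarz inequality. For the upper bound, let $w=\sqrt T(v-v')$. The ratio $\rho(v)/\rho(v')$ is a deterministic multiple of $e^{l(w)}$. Therefore
$$e^{T\delta(v,v')}=E^{v,v'}\Big[\frac{\rho(v)}{\rho(v')}\Big]\,E^{v,v'}\Big[\frac{\rho(v')}{\rho(v)}\Big]=E^{v,v'}\big[e^{l(w)}\big]\,E^{v,v'}\big[e^{-l(w)}\big].$$
By Lemma \ref{lem:subg}, this is at most $e^{\|w\|^2}$.
\end{proof}

The other two properties hold up to errors of order $1/T$. Both use the positive variable
$$X(v)=\frac{\rho(v)K(v)}{K(v,v)},\qquad\text{for which}\qquad\E X(v^1)=\int K(v)\,\nu(dv)=1.$$

\begin{lem}\label{lem:triangle}
We have $\E\big(\delta(v^1,v^3)-\delta(v^1,v^2)-\delta(v^2,v^3)\big)_+\le 6/T$.
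\end{lem}

\begin{proof}
Write $K_{12}$ for $K(v^1,v^2)$, and similarly for other indices. Consider
$$Y=\frac{K_{12}K_{23}}{K_{123}K_2},\qquad Y'=\frac{K_{123}}{\rho(v^2)K_{13}}.$$
By \eqref{eq:marg},
$$\E Y=\int\frac{K_{12}K_{23}}{K_2}\,d\nu^{\otimes3}=1,\qquad\E Y'=\int E_l[\rho(v^1)\rho(v^3)]\frac{K_{123}}{K_{13}}\,d\nu^{\otimes3}=1.$$
The difference in the statement equals
$$\frac2T\log\frac{K_{12}K_{23}}{K_{13}K_{22}}=\frac2T\log\big(YY'X(v^2)\big).$$
Since $\log x\le x$, it is at most $\frac2T(Y+Y'+X(v^2))$, which is positive and has mean $6/T$.
\end{proof}

\begin{lem}\label{lem:lower}
We have $\E\big(\|\Theta(v^1)-\Theta(v^2)\|^2-4\delta(v^1,v^2)\big)_+\le8/T$.
\end{lem}

\begin{proof}
Let $I(v'|v)$ be the relative entropy of $P^{v,v'}$ with respect to $P^v$. The entropy inequality and Lemma \ref{lem:subg} give, for every $w$,
$$I(v'|v)\ge E^{v,v'}l(w)-\log E^ve^{l(w)}\ge\sqrt T\big(\Theta(v,v')-\Theta(v)\big)\cdot w-\tfrac12\|w\|^2.$$
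Optimizing in $w$ yields $I(v'|v)\ge\frac T2\|\Theta(v,v')-\Theta(v)\|^2$. Exchanging $v$ and $v'$, we deduce
$$\|\Theta(v)-\Theta(v')\|^2\le\frac4T\big(I(v'|v)+I(v|v')\big).$$
On the other hand, $dP^{v,v'}/dP^v=\rho(v')K(v)/K(v,v')$, so
$$I(v'|v)+I(v|v')=T\delta(v,v')+E^{v,v'}\big[\log X(v)+\log X(v')\big].$$
Use $\log x\le x$ and average over the two replicas.
\end{proof}

\section{Properties of the Support}\label{sec:support}

Fix an ancient ROSt. For arbitrarily large $T$ we may realize its sampling measure as $\mu=\Phi_T\nu$, with $\nu$ random. We apply Section \ref{sec:cavity} conditionally on $\nu$, and $\E$ now includes the average over $\nu$. The function $\Theta$ depends on $T$ and $\nu$. The law of $\mu$, up to isometry, does not depend on $T$.

\begin{prop}\label{prop:key}
As $T\to\infty$,
$$\varepsilon_T:=\E\big(\|\Theta(v^1)-\Theta(v^2)\|^2-4D_\mu(v^1,v^2)\big)_+\longrightarrow0.$$
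\end{prop}

\begin{proof}
Let $D^k$ be the minimum of $\sum_j\|v^{i_j}-v^{i_{j-1}}\|^2$ over chains of distinct indices $1=i_0,i_1,\dots,i_n=2$ in $\{1,\dots,k\}$. The replicas are almost surely dense in the support. Hence $D^k$ decreases to $D_\mu(v^1,v^2)$, which also shows that the latter is measurable.

Along any such chain, compare $\delta(v^1,v^{i_j})$ with $\delta(v^1,v^{i_{j-1}})+\delta(v^{i_{j-1}},v^{i_j})$ for $j\ge2$, and use Lemma \ref{lem:upper} on each step. This gives
$$\delta(v^1,v^2)\le D^k+\sum_{\substack{2\le i,j\le k\\ i\ne j}}\big(\delta(v^1,v^j)-\delta(v^1,v^i)-\delta(v^i,v^j)\big)_+.$$
By exchangeability and Lemmas \ref{lem:triangle} and \ref{lem:lower},
$$\varepsilon_T\le4\,\E\big[D^k-D_\mu(v^1,v^2)\big]+\frac{24k^2+8}T.$$
The first term does not depend on $T$, and it tends to $0$ as $k\to\infty$ by bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
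We may assume $V>0$. Since $\|v^1\|\le1$, Lemma \ref{lem:ibp} and the Cauchy-Schwarz inequality give $A\ge V^2$. Given $\mu$ and $\nu$, the replicas are independent with mean $m$. Therefore
$$2A=\E\big[(\Theta(v^1)-\Theta(v^2))\cdot(v^1-v^2)\big].$$
As $\E\|v^1-v^2\|^2=2V$, it follows that
$$4\,\E D_\mu(v^1,v^2)+\varepsilon_T\ge\E\|\Theta(v^1)-\Theta(v^2)\|^2\ge\frac{2A^2}V\ge2V^3.$$
Letting $T\to\infty$ proves the first inequality.

For the second, note that $\bar v$ is a martingale limit of averages over finite partitions built from the functions $D_\mu(\cdot,v^j)$. In particular it is jointly measurable in $(\mu,v)$. Fix $\eta>0$. The ball $B(v)=\{u\in S:D_\mu(u,v)<\eta\}$ is relatively open in $S$, so it has positive mass. Let $\Theta_\eta(v)$ be the $\mu$-average of $\Theta$ over $B(v)$. This function is $\C_\mu$-measurable, and by Jensen's inequality
$$\|\Theta(v)-\Theta_\eta(v)\|^2\le4\eta+\frac1{\mu(B(v))}\int\big(\|\Theta(v)-\Theta(u)\|^2-4D_\mu(v,u)\big)_+\mu(du).$$
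The left side is also at most $16$. Hence, for every $p>0$,
$$\gamma^2:=\E\|\Theta(v^1)-\Theta_\eta(v^1)\|^2\le4\eta+16\,\prob\big\{\mu(B(v^1))<p\big\}+\frac{\varepsilon_T}p.$$
The probability does not depend on $T$. So $\gamma$ can be made arbitrarily small by choosing $\eta$, then $p$, then $T$.

Write $\bar V=\E\Var_\mu(\bar v)$. Since $v-\bar v$ is orthogonal in $L^2(\mu)$ to $\C_\mu$-measurable functions,
$$A=\E\,\mu\big(\Theta\cdot(\bar v-m)\big)+\E\,\mu\big((\Theta-\Theta_\eta)\cdot(v-\bar v)\big)\le\sqrt{A\bar V}+\gamma.$$
Dividing by $\sqrt A\ge V$ gives $\sqrt{\bar V}\ge V-\gamma/V$. Let $\gamma\to0$.
\end{proof}

The next lemma shows that functions of the class can be approximated at almost no cost in energy. The proof is the usual infimal convolution.

\begin{lem}\label{lem:slow}
Let $\mu$ be a probability measure on $\B$, and let $h\in L^2(\mu)$ be $\C_\mu$-measurable. For every $\eta>0$ there is a cylinder function $f$ with $\mu((f-h)^2)+\mu(\|\nabla f\|^2)<\eta$.
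\end{lem}

\begin{proof}
Functions that are Lipschitz for $D_\mu$ are dense in $L^2(\mu,\C_\mu)$. After scaling, we may therefore assume $|h(u)-h(v)|\le\|u-v\|^2$ on $S$. For a finite set $F\subset S$, let $\kappa(v)$ be the distance from $v$ to $F$, and set
$$g(v)=\min_{u\in F}\big\{h(u)+2\|v-u\|^2\big\}.$$
If $v\in S$ and $u$ attains the minimum, then
$$h(v)+\|v-u\|^2\le g(v)\le h(v)+3\kappa(v)^2.$$
Thus $|g-h|\le3\kappa^2$, and every minimizer satisfies $\|v-u\|^2\le3\kappa(v)^2$. Now consider
$$f(v)=-\frac1n\log\sum_{u\in F}\exp\Big(-n\big\{h(u)+2\|\Pi_d(v-u)\|^2\big\}\Big).$$
Its gradient is a convex combination of the vectors $4\Pi_d(v-u)$. Let $d\to\infty$ and then $n\to\infty$. Then $f\to g$ boundedly, and the weights of this combination concentrate on the minimizers. By bounded convergence, the quantity in the statement is asymptotically at most $\mu(9\kappa^4+48\kappa^2)$. This tends to $0$ as $F$ increases to a dense subset of $S$.
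\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classes}]
The number of classes depends only on the support. It is measurable, because classes are closed and the replicas are dense. Suppose that it equals $n<\infty$ with positive probability. Since $\Phi_T$ preserves the support, the law conditioned on this event is again ancient. We work under this law.

If $n=1$, then $D_\mu\equiv0$. Theorem \ref{thm:main} gives $V=0$, so $\mu$ is supported on a single vector.

Suppose $n\ge2$. The classes are then open and closed in $S$. Choose one of them, $S'$, uniformly at random. Conditioning a measure on $S'$ commutes with $\Phi_T$, so $\mu(\,\cdot\,|S')$ is the sampling measure of an ancient ROSt. It has only one class, since a chain of sufficiently small cost cannot leave $S'$. By the case $n=1$, the set $S'$ is a single vector. Hence $S$ has $n$ points. As $S$ is also the support of $\nu$, it is independent of $l$, and Lemma \ref{lem:ibp} gives
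$$V\le\frac1{\sqrt T}\,\E\max_{v\in S}l(v)\le\sqrt{\frac{2\log n}T}.$$
Letting $T\to\infty$ gives $V=0$, which contradicts $n\ge2$. This proves the first assertion.

If there is more than one class, then $h=D_\mu(\cdot,u)$ is continuous and non-constant on $S$ for any $u\in S$. Thus $\Var_\mu(h)>0$, and Lemma \ref{lem:slow} gives the second assertion.
\end{proof}

\section{Slow Relaxation from the Chain Distance}\label{sec:dyn}

\begin{proof}[Proof of Theorem \ref{thm:dyn}]
It suffices to show that every subsequence has a further subsequence along which the inequality holds.

We first choose coordinates. Let $\mu_N$ be the image of $\G_{\beta,N}$ in $\B$. Rotate it so that the operator $\mu_N(v\otimes v)$ is diagonal, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. These sum to $1$, so
\begin{equation}\label{eq:tail}
\mu_N^{\otimes2}\big((v\cdot v'-\Pi_dv\cdot\Pi_dv')^2\big)=\sum_{k>d}\lambda_k^2\le\frac1d.
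\end{equation}
The ball $\B$ is compact and metrizable in the weak topology. After passing to a subsequence, we may realize the disorders on one probability space so that $\mu_N\to\mu$ almost surely, as measures on this compact space. By \eqref{eq:tail}, the ROSt's of $\mu_N$ converge to the ROSt of $\mu$. The latter is ancient by Proposition \ref{prop:ancient}. Moreover,
\begin{equation}\label{eq:Delta}
\lim_{N\to\infty}\Delta_N=\E\Var_{\mu^{\otimes2}}(v\cdot v')\le2V,
\end{equation}
by the Efron-Stein inequality and $\|v\|\le1$.

Fix a realization for which $\mu_N\to\mu$. Let $P_t$ be the semigroup of the dynamics and $\mathcal D_N$ its Dirichlet form. We write $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ for the inner product and norm of $L^2(\G_{\beta,N})$. Let $\phi_k=v_k-\mu_N(v_k)$ be the centered $k$-th coordinate. By reversibility,
\begin{equation}\label{eq:auto}
q_N(t)-\bar q_N=E\sum_k\|P_{t/2}\phi_k\|_N^2.
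\end{equation}

Let $f$ be a cylinder function of the first $d$ coordinates, viewed as a function of $\sigma$. By Taylor's formula, its increment under the $i$-th flip is $\nabla f\cdot\partial_iv+O(\|\Pi_d\partial_iv\|^2)$. By \eqref{eq:local}, $\sum_i\|\Pi_d\partial_iv\|^2\le C_0d/N$. The rates are at most $1$, so a second use of \eqref{eq:local} gives
$$N\mathcal D_N(f)\le C_0\,\mu_N(\|\nabla f\|^2)+O(1/N).$$
The spectral theorem gives $\|P_{t/2}f-f\|_N^2\le t\,\mathcal D_N(f)$. Since $\|\phi_k\|_N\le1$,
$$\|P_{t/2}\phi_k\|_N^2\ge2\langle P_{t/2}f,\phi_k\rangle_N-\|f\|_N^2\ge2\langle f,\phi_k\rangle_N-\|f\|_N^2-2\sqrt{t\,\mathcal D_N(f)}.$$
Taking $t=\tau N$, we obtain
$$\liminf_{N\to\infty}\|P_{\tau N/2}\phi_k\|_N^2\ge2\mu\big(f\,(v_k-\mu(v_k))\big)-\mu(f^2)-2\sqrt{C_0\tau\,\mu(\|\nabla f\|^2)}.$$
Apply Lemma \ref{lem:slow} with $h=\bar v_k-\mu(v_k)$. The right side can then be made arbitrarily close to $\Var_\mu(\bar v_k)$. Fatou's lemma in \eqref{eq:auto}, Theorem \ref{thm:main} and \eqref{eq:Delta} now give
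$$\liminf_{N\to\infty}\big(q_N(\tau N)-\bar q_N\big)\ge\E\Var_\mu(\bar v)\ge V^2\ge\tfrac14\lim_{N\to\infty}\Delta_N^2.$$

Finally, \eqref{eq:auto} implies $q_N(\tau N)-\bar q_N\le E\,e^{-\tau N/t_{\rm rel}}$. If $t_{\rm rel}/N$ is tight, this tends to $0$ as $\tau\to\infty$, uniformly in $N$. Hence $\Delta_N\to0$.
\end{proof}

\section{Examples of Stochastically Stable ROSt's}\label{sec:ex}

Say that a Poisson process on $(0,\infty)$ has \emph{index} $x\in(0,1)$ if its intensity is a multiple of $z^{-1-x}dz$. We use the classical invariance behind Ruelle's cascades \cite{Ru}. If $(z_i)$ has index $x$, and the positive variables $W_i$ are iid and independent of it, with $EW^x<\infty$, then
\begin{equation}\label{eq:poisson}
(z_iW_i)\overset{\rm law}=\big((EW^x)^{1/x}z_i\big)
\end{equation}
as point processes. This remains true if the points carry iid marks independent of the $W_i$.

\subsection{A Connected Support}

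A state in our example consists of a point in each of two continuous trees. One point can retreat toward its root while the other advances, and this allows the state to change branches continuously.

\begin{proof}[Proof of Theorem \ref{thm:example}]
\emph{The trees.} We use the flow of stable subordinators of Neveu and Bertoin-Le Gall \cite{BL}. Let $Q$ be the set of dyadic rationals in $(0,1)$, and $Q_n=Q\cap2^{-n}\mathbb Z$. Choose intervals $[a_t,b_t]\subset(1/4,3/4)$, $t\in Q$, with $a_s<b_s<a_t$ whenever $s<t$. The closed gaps of a Cantor set will do.

Let $J$ consist of $1/4$ and all the endpoints. There are subordinators $U_{a,b}$, for $a<b$ in $J$, with
$$Ee^{-\theta U_{a,b}(y)}=e^{-y\theta^{a/b}},\qquad U_{a,c}=U_{b,c}\circ U_{a,b},$$
that are independent over non-overlapping intervals $[a,b]$. Indeed, the Laplace exponents compose correctly, so Kolmogorov's theorem applies. Put $L_a=U_{1/4,a}(1)$ and $L_{1/4}=1$.

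A \emph{vertex of level} $t\in Q$ is a jump time $\alpha\in(0,L_{a_t})$ of $U_{a_t,b_t}$. Its \emph{weight} $w_\alpha$ is the size of the jump raised to the power $1/b_t$. A vertex $\alpha$ of level $s<t$ is an \emph{ancestor} of a vertex $\alpha'$ of level $t$ if
$$U_{a_s,a_t}(\alpha-)<\alpha'<U_{a_s,a_t}(\alpha).$$

For fixed $n$, this structure is part of a finite Poisson cascade. List $1/4$ and the numbers $a_t,b_t$, $t\in Q_n$, as $x_1<x_2<\cdots$. Let generation $i$ consist of the jump times of $U_{x_i,x_{i+1}}$ in $(0,L_{x_i})$, weighted by the jump sizes to the power $1/x_{i+1}$. The children of a member are the members of the next generation that lie in its jump interval. The subordinators are independent and have no drift, so every member after the first generation has a parent. A parent of weight $w$ in generation $i-1$ has a jump interval of length $w^{x_i}$. Its children therefore have weights $wz$, where $z$ runs over a Poisson process of index $x_i$. These processes are independent, and identically distributed within each generation. The even generations are the levels in $Q_n$.

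It follows that every vertex has one ancestor at each lower level, and has descendants at each higher level. Also, each level has finite total weight, since $a_t<1$.

\emph{The vectors.} Take orthonormal vectors $e_\alpha$ indexed by the vertices. For $\alpha$ of level $t\in Q_n$, with ancestors $\alpha(s)$ and $\alpha(t)=\alpha$, put
$$u^n_\alpha=\sum_{s\in Q_n,\ s\le t}\Big(\frac{2^{-n}}{1-a_s}\Big)^{1/2}e_{\alpha(s)}.$$
The Riemann sums $2^{-n}\sum_{s\in Q_n,\,s\le t}(1-a_s)^{-1}$ converge uniformly to a Lipschitz function $q(t)$, with $q(0)=0$ and $1\le q'\le4$. Let $\alpha\wedge\alpha'$ be the supremum of the levels $s$ with $\alpha(s)=\alpha'(s)$, or $0$ if there is none. Then $u^n_\alpha\cdot u^n_{\alpha'}\to q(\alpha\wedge\alpha')$. Hence there are vectors $u_\alpha$ with
$$u_\alpha\cdot u_{\alpha'}=q(\alpha\wedge\alpha').$$
The function $\|u_\alpha-u_{\alpha'}\|^2$ is a tree distance, so it obeys the triangle inequality.

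Take an independent copy of the whole construction in an orthogonal subspace. Denote its vertices by $\zeta$, its weights by $\tilde w_\zeta$ and its vectors by $\tilde u_\zeta$. Let $\mu$ be the normalization of
\begin{equation}\label{eq:ex}
\sum_{t\in Q}c_t\sum_{\alpha\text{ of level }t}\ \sum_{\zeta\text{ of level }1-t}w_\alpha\tilde w_\zeta\ \delta_{(u_\alpha+\tilde u_\zeta)/2}.
\end{equation}
The constants $c_t>0$ are chosen so small that the total mass is almost surely finite. This is possible by the Borel-Cantelli lemma. All the atoms lie in $\B$, because $q(t)+q(1-t)\le4$.

\emph{Stability.} Define $\mu^n$ as in \eqref{eq:ex}, with $Q_n$ and the vectors $u^n,\tilde u^n$ in place of $Q$ and $u,\tilde u$. Apply $\Phi_T$ to $\mu^n$. In each cascade, the Poisson points of level $s$ are multiplied by independent copies of
$$W=e^{\sqrt\ell\,g-\ell/2},\qquad\ell=\frac T4\cdot\frac{2^{-n}}{1-a_s},$$
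where $g$ is standard Gaussian. These points have index $a_s$, and
$$(EW^{a_s})^{1/a_s}=e^{-\ell(1-a_s)/2}=e^{-T2^{-n}/8}.$$
Use \eqref{eq:poisson} from the last generation back to the first, treating the subtrees as marks. The reweighted tree then has the law of the original one with all weights of level $t$ multiplied by $e^{-Tt/8}$. Every term of the sum is thus multiplied by
$$e^{-Tt/8}e^{-T(1-t)/8}=e^{-T/8},$$
which disappears after normalization. So $\mu^n$ is stochastically stable.

As $n\to\infty$, the normalized weights converge in total variation and the overlap of any two given atoms converges. Hence the ROSt of $\mu^n$ converges to that of $\mu$. By the continuity of $\Phi_T$, the limit is stochastically stable.

\emph{The curves.} The function $\|v-v'\|^2$ is a sum of two tree distances, so it is a metric on the support of $\mu$. Call a \emph{ray} a choice of one vertex at each level, ordered by ancestry. Every vertex lies on a ray. For rays $R,\tilde R$ of the two trees, set
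$$\pi_{R,\tilde R}(s)=\tfrac12\big(u_{R(s)}+\tilde u_{\tilde R(1-s)}\big),\qquad s\in Q.$$
These points are atoms of $\mu$, and $\|\pi_{R,\tilde R}(s)-\pi_{R,\tilde R}(s')\|^2\le2|s-s'|$. The map therefore extends to a curve on $[0,1]$ in the support, with the same bound.

Consider atoms $v,v'$ given by $(\alpha,\zeta)$ and $(\alpha',\zeta')$, where $\alpha,\alpha'$ have levels $t,t'$. Take rays $R,\tilde R,R',\tilde R'$ through $\alpha,\zeta,\alpha',\zeta'$, and put $s_0=\alpha\wedge\alpha'$ and $s_1=1-\zeta\wedge\zeta'$. Then $s_0\le t,t'\le s_1$, and $q'\ge1$ gives $\|v-v'\|^2\ge(s_1-s_0)/2$. Follow in turn
$$\pi_{R,\tilde R}\text{ from }t\text{ to }s_0,\qquad\pi_{R',\tilde R}\text{ from }s_0\text{ to }s_1,\qquad\pi_{R',\tilde R'}\text{ from }s_1\text{ to }t'.$$
The pieces fit together, since $R,R'$ agree below $s_0$ and $\tilde R,\tilde R'$ agree below $1-s_1$. The resulting curve joins $v$ to $v'$ and is $2$-Lipschitz for the metric $\|\cdot\|^2$. Its duration is at most $3(s_1-s_0)\le6\|v-v'\|^2$.

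An arbitrary point of the support is a limit of atoms $v_j$ with $\sum_j\|v_{j+1}-v_j\|^2<\infty$. Concatenating the curves between them joins this point to an atom in finite time, with the same Lipschitz constant. The theorem follows.
\end{proof}

\subsection{Smooth Arcs and the Cubic Bound}\label{sec:cubic}

The last example shows that a class may contain a smooth arc, and that the power $V^3$ in Theorem \ref{thm:main} is optimal. Fix $0<x<1/10$. Let $(z_i)$ and $(z'_j)$ be independent Poisson processes of index $x$, and let all the vectors $e_i,e'_j$ be orthonormal. Consider the circular arc
$$\Gamma=\big\{(c,c'):\ c^2+c'^2-x(c+c')=\tfrac12-x,\ \ c,c'\ge2x\big\}.$$
Let $\kappa$ be the unit mass at $(1/2,1/2)$ plus $\varepsilon$ times arc length on $\Gamma$. Take $\mu$ proportional to
$$\sum_{i,j}\int_\Gamma z_i^{c}\,(z'_j)^{c'}\ \delta_{ce_i+c'e'_j}\ \kappa(dc,dc').$$
The total mass is finite because $2x\le c,c'\le1$. By \eqref{eq:poisson}, $\Phi_T$ acts in law by multiplying the integrand by $\exp\big(\frac T2[x(c+c')-c^2-c'^2]\big)$. This factor is constant on $\Gamma$, so $\mu$ is stochastically stable.

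Moving along an arc costs nothing in $D_\mu$. At the end where $c=2x$, the index $i$ can be changed at cost $8x^2$, and similarly for $j$ at the other end. As $\varepsilon\to0$, the measure $\mu$ converges in total variation to a product of two Poisson-Dirichlet weights of parameter $2x$. For each of the two indices, the probability that two replicas disagree thus tends to $2x$. Consequently
$$V\to x,\qquad\limsup_{\varepsilon\to0}\ \E\,\mu^{\otimes2}(D_\mu)\le32x^3.$$
There are therefore stochastically stable ROSt's with $V>0$ arbitrarily small and
$$\tfrac12V^3\le\E\,\mu^{\otimes2}(D_\mu)\le33V^3.$$

\end{document}
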